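# Convergence of rank-adaptive training in Tucker format without summable truncation errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamical low-rank training keeps a weight tensor in Tucker format by alternating gradient steps with rank truncations. Its stochastic convergence theory assumes that the truncation errors are summable, which can fail even at an exact solution. We remove this assumption for the TDLRT algorithm of Zangrando, Schotthöfer, Ceruti, Kusch and Tudisco. Almost surely, either the weights accumulate at the zero tensor, or the Tucker rank stabilizes, the loss converges, and the whole Riemannian gradient tends to zero. An example shows that the exception is real. Keeping the truncation threshold in a fixed positive interval removes it, and gives the rate $O(T^{-1/2})$ for the mean squared Riemannian gradient, with no assumption on singular values. A slower polynomial rate, for a relaxed stationarity measure, holds uniformly over all nonincreasing thresholds and at fixed rank. We also show that the threshold need not be divided by the learning rate in the approximation bound.

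## 1 Introduction

Training a layer directly in factorized form saves memory throughout the optimization. The main obstacle is geometric: a manifold of fixed-rank tensors is strongly curved where a singular value is small, and the appropriate rank is rarely known beforehand. The TDLRT algorithm of Zangrando et al. [1] addresses both issues for the Tucker format. From $W_t=C\times_{i=1}^dU_i$, it enlarges the bases, takes a gradient step on the core to obtain $\widehat W_t$, and truncates the result to $W_{t+1}$ with a tolerance $\tau$.

The convergence theorem for this method [1, Theorem 3.2] assumes Robbins–Monro learning rates, a second-moment bound, and

$$\sum_t\mathbb E\|\widehat W_t-W_{t+1}\|<\infty. \tag{1}$$

It concludes that

$$\liminf_{t\to\infty}\mathbb E\big\|\nabla\mathcal L(W_t)\times_{i=1}^dU_iU_i^\top\big\|^2=0. \tag{2}$$

This analysis has three limitations.

1. Condition (1) concerns the output of the algorithm. It fails for a $2\times2$ least-squares problem started at its best rank-one solution (Section 4.1).
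2. Conclusion (2) controls only the gradient with respect to the core, along a subsequence and without a rate.
3. The accompanying descent and approximation theorems charge the tolerance at every step. With learning rate $\lambda$, the approximation bound contains $\tau/\lambda$, which diverges as $\lambda\to0$.

Our starting point is that the tolerance needs to be paid only when a rank is lost. At other steps, truncation cancels the normal part of the update up to second order. Our contributions are:

- **Convergence without (1).** We prove almost sure convergence of the whole Riemannian gradient, and an $O(\epsilon^{-4})$ complexity bound with a constant batch size (Theorem 3.2).
- **A rate uniform in the threshold.** It covers vanishing thresholds and fixed-rank training, where singular values can be arbitrarily small (Theorem 3.3).
- **An approximation bound** in which the threshold is not divided by $\lambda$ (Theorem 3.4).
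- **Examples** showing that the exception at the zero tensor and the inverse threshold in the rate are unavoidable (Section 4).

### 1.1 Related work

TDLRT extends the matrix method of [2] and builds on the rank-adaptive integrator of [3]. The stochastic analysis in [1] adapts that of Hnatiuk et al. [4]. For matrices, GeoLoRA [5] obtains the analogue of (2) for the whole Riemannian gradient, still under (1). A term of the form $\tau/\lambda$ persists in recent error bounds [6, 7]. It is known to disappear if one never truncates below the original rank; see [8] and [6, Remark 2]. We allow ranks both to rise and to fall.

Riemannian stochastic gradient descent on a fixed manifold was analyzed by Bonnabel [9]. On low-rank manifolds, the required curvature estimates involve the inverse of the smallest singular value [10]. Recent stochastic rates for low-rank adapters [11, 12] concern other algorithms, with matrix factors of fixed size. Gao, Peng and Yuan [13] obtain the stronger property of Bouligand stationarity on Tucker varieties, using deterministic line searches over lower-rank candidates.

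The proof of Theorem 3.3 uses stratification by rank. Davis et al. [14] used stratifications to prove asymptotic convergence of stochastic subgradient methods. Lai and Song [15] and Chzhen and Schechtman [16] obtained quantitative results by comparing iterates with nearby strata, and we share this idea. Here the truncation is not a projection onto a fixed set, and the loss need not be semialgebraic or definable.

## 2 Rank-adaptive training in Tucker format

Tensors lie in $\mathbb R^{n_1\times\dots\times n_d}$, $d\ge2$, with the Frobenius norm. Operator norms are written $\|\cdot\|_2$. Let $\mathrm{Mat}_i$ be the unfolding along mode $i$ and $\mathrm{Ten}_i$ its inverse. Put

$$r_i(W)=\operatorname{rank}\mathrm{Mat}_i(W),\qquad \rho(W)=(r_1(W),\dots,r_d(W)),\qquad r(W)=\sum_ir_i(W).$$

Let $\sigma(W)$ be the smallest nonzero singular value among all unfoldings of $W$, with $\sigma(0)=\infty$.

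### 2.1 The Riemannian gradient

Let $P_i=P_i(W)$ and $\Pi_i=\Pi_i(W)$ be the orthogonal projectors onto the column and row spaces of $\mathrm{Mat}_i(W)$. A superscript $\perp$ denotes the complementary projector. The tensors of Tucker rank $\rho(W)$ form a manifold, whose orthogonal tangent projector at $W$ is [10]

$$P(W)Z=Z\times_{i=1}^dP_i+\sum_{i=1}^d\mathrm{Ten}_i\big(P_i^\perp\,\mathrm{Mat}_i(Z)\,\Pi_i\big). \tag{3}$$

The $d+1$ terms are mutually orthogonal. The Riemannian gradient is

$$h(W)=P(W)\nabla\mathcal L(W),$$

and we call $W$ *stationary* if $h(W)=0$. The tensor in (2) is the first of the $d+1$ terms of $h(W_t)$.

### 2.2 The algorithm

Let $g_t$ be the mini-batch gradient at $W_t=C\times_iU_i$, where $U_i$ has $r_i(W_t)$ orthonormal columns. One step of [1, Algorithm 1] with stochastic gradient descent is as follows.

1. **Augment.** A QR factorization gives $\widehat U_i$ with $\min\{2r_i(W_t),n_i\}$ orthonormal columns. Their span contains the columns of $U_i$ and of the factor gradient $\mathrm{Mat}_i(g_t)\mathrm{Mat}_i(W_t)^\top U_i$. Put $\widehat P_i=\widehat U_i\widehat U_i^\top$.
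2. **Update the core**, using the same mini-batch. In terms of the full tensor,
$$\widehat W_t=W_t-\lambda_t\widehat g_t,\qquad \widehat g_t=g_t\times_{i=1}^d\widehat P_i .$$
3. **Truncate** by the higher-order SVD [17] with threshold $\theta_t\ge0$. Let $a_i(k)$ be the distance from $\mathrm{Mat}_i(\widehat W_t)$ to the matrices of rank at most $k$, and put
$$k_i=\min\big\{\bar r_i,\ \min\{k\ge0:a_i(k)\le\theta_t\}\big\}.$$
Let $H_i$ project onto $k_i$ leading left singular vectors of $\mathrm{Mat}_i(\widehat W_t)$, and set $W_{t+1}=\widehat W_t\times_{i=1}^dH_i$. For $d=2$, both projectors come from one SVD.

The rank caps satisfy $r_i(W_0)\le\bar r_i\le n_i$, and we put $R=\sum_i\bar r_i$. The method of [1] has no caps ($\bar r_i=n_i$) and uses the *relative rule*

$$\theta_t=\tau\|\widehat W_t\|/\sqrt d, \tag{4}$$

which ensures a relative truncation error of at most $\tau$. Another normalization only rescales $\tau$. Caps together with $\theta_t=0$ give fixed-rank training.

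We use the notation

$$e_t=\lambda_t\|\widehat g_t\|,\qquad D_t=\widehat W_t-W_{t+1},\qquad m_t=\mathbf 1\{k_i<r_i(W_t)\text{ for some }i\}.$$

## 3 Convergence and approximation analysis

The initial tensor and the learning rates $\lambda_t>0$ are deterministic. The threshold $\theta_t$ may depend on all mini-batches up to and including step $t$. Let $\mathcal F_t$ be the history before step $t$. We assume the following.

**(A1)** $\mathcal L\ge0$, $\|\nabla\mathcal L\|\le L_1$, and $\nabla\mathcal L$ is $L_2$-Lipschitz, where $L_1,L_2>0$.

**(A2)** $\mathbb E[g_t\mid\mathcal F_t]=\nabla\mathcal L(W_t)$ and $\mathbb E[\|\widehat g_t\|^2\mid\mathcal F_t]\le G^2$.

Assumption (A1) is the regularity assumption of [1], stated with global constants. Given (A1), the drift condition of [1, Theorem 3.2] yields the moment bound in (A2) with $G^2=\mu+\nu L_1^2$. We put

$$c=20d^2,\qquad \Lambda_T=\sum_{t<T}\lambda_t,\qquad V_T=\sum_{t<T}\lambda_t^2 .$$

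All proofs are in the appendices.

**Theorem 3.1 (Descent).** *Assume (A1). For every realization and every step with $\theta_t>0$,*

$$\mathcal L(W_{t+1})\le\mathcal L(W_t)-\lambda_t\langle h(W_t),g_t\rangle+\Big(\frac{L_2}2+\frac{cL_1}{\theta_t}\Big)e_t^2+cL_1\theta_tm_t. \tag{5}$$

*Moreover,*

$$\sum_{t<T}m_t\le r(W_0)+R\cdot\#\{t<T:e_t>\theta_t\}. \tag{6}$$

In particular, if no step is longer than its threshold, the last term of (5) occurs at most $r(W_0)$ times in the entire run. This leads to our main result.

**Theorem 3.2 (Convergence).** *Assume (A1) and (A2).*

*(i) Let $\sum_t\lambda_t=\infty$ and $\sum_t\lambda_t^2<\infty$. Almost surely on the event $\{\liminf_t\theta_t>0\}$, the rank $\rho(W_t)$ is eventually constant, $\mathcal L(W_t)$ converges, and*

$$\lim_{t\to\infty}\|h(W_t)\|=0 .$$

*Under the relative rule (4) with any $\tau>0$, almost surely either these conclusions hold or $\liminf_t\|W_t\|=0$.*

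*(ii) Suppose that $0<\theta\le\theta_t\le\Theta$ for constants $\theta,\Theta$. For any learning rates and every $T$,*

$$\sum_{t<T}\lambda_t\,\mathbb E\|h(W_t)\|^2\le\Delta+\Gamma V_T, \tag{7}$$

*where*

$$\Delta=\mathcal L(W_0)+cL_1\Theta\,r(W_0),\qquad \Gamma=G^2\Big(\frac{L_2}2+\frac{cL_1}\theta+\frac{cL_1R\,\Theta}{\theta^2}\Big).$$

*The term containing $R$ can be omitted if $e_t\le\theta$ almost surely for all $t<T$.*

If (4) is given any positive floor, part (i) holds with probability one. Dominated convergence then gives $\mathbb E\|h(W_t)\|^2\to0$, which strengthens (2) without assuming (1). Part (ii) applies to a constant threshold, or to (4) clipped to an interval. With $\lambda_t=\sqrt{\Delta/(\Gamma T)}$ it gives

$$\frac1T\sum_{t<T}\mathbb E\|h(W_t)\|^2\le2\sqrt{\frac{\Delta\Gamma}T}.$$

Thus $O(\epsilon^{-4})$ steps bring the mean squared gradient below $\epsilon^2$. This is the order that is optimal for unconstrained smooth stochastic optimization [18]. The singular values of the initialization do not enter the bound.

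The constant $\Gamma$ grows as $\theta\to0$. For small thresholds we use the relaxed measure

$$\mathfrak s(W)=\inf_Y\big\{\|W-Y\|+\|h(Y)\|\big\},$$

where $Y$ ranges over all tensors. This function is $1$-Lipschitz and satisfies $\mathfrak s\le\|h\|\le L_1$. By (11) below, it vanishes exactly at stationary points.

**Theorem 3.3 (Convergence uniformly in the threshold).** *Assume (A1), (A2) and $\Theta\ge\theta_0\ge\theta_1\ge\dots\ge0$. For any learning rates and every $T\ge1$,*

$$\frac1{\Lambda_T}\sum_{t<T}\lambda_t\,\mathbb E\,\mathfrak s(W_t)^2\le K\Big(\frac{1+V_T}{\Lambda_T}\Big)^{1/(2R+3)},$$

*where $K$ depends only on $d,R,L_1,L_2,G,\Theta$ and $\mathcal L(W_0)$.*

The right-hand side tends to zero under the Robbins–Monro conditions. No lower bound on thresholds or singular values is involved.

Counting lost ranks also improves the comparison with the full model. Let $\mathcal W$ solve $\dot{\mathcal W}=-\nabla\mathcal L(\mathcal W)$ with $\mathcal W(0)=W_0$.

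**Theorem 3.4 (Approximation).** *Assume (A1), $g_t=\nabla\mathcal L(W_t)$, $\lambda_t=\lambda$ and $0<\theta\le\theta_t\le\Theta$ for $t<T$. Suppose that $\|P^\perp(Y)\nabla\mathcal L(Y)\|\le\varepsilon$ whenever $\rho(Y)=\rho(W_t)$ and $\|Y-W_t\|\le2L_1\lambda$ for some $t<T$. Then, at time $s=T\lambda$,*

$$\|\mathcal W(s)-W_T\|\le e^{L_2s}\Big[\Big(1+\sqrt d\,\frac\Theta\theta\Big)s\,(2\varepsilon+L_1L_2\lambda)+\sqrt d\,r(W_0)\,\Theta\Big].$$

For a constant threshold the bound has the form $c_1\varepsilon+c_2\lambda+c_3\theta$. The corresponding bound in [1, Theorem 3.3], proved there for exactly integrated substeps, has $c_3\theta/\lambda$ as its last term. Under (4), the ratio $\Theta/\theta$ can be taken to be that of the largest to the smallest value of $\|\widehat W_t\|$.

## 4 Examples

All examples are matrices without rank caps. Quadratic losses are continued with linear growth outside a ball containing the iterates, so that (A1) holds.

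### 4.1 Truncation errors need not be summable

Let $\mathcal L(W)=\frac12\|W-\operatorname{diag}(1,\frac12)\|^2$ and $W_0=\operatorname{diag}(1,0)$. Use exact gradients and thresholds with $\lambda_t/2\le\theta_t<1$. The augmented bases span $\mathbb R^2$, so $\widehat W_t=\operatorname{diag}(1,\lambda_t/2)$ and $W_{t+1}=W_0$. The method stays at the best rank-one solution, yet $\sum_t\|D_t\|=\frac12\sum_t\lambda_t$ diverges for Robbins–Monro learning rates.

### 4.2 Failure near the zero tensor

**Proposition 4.1.** *Let $\tau\in(0,1)$, and let $n$ satisfy $\tau(n-2)\ge2\sqrt{2n}$. There are a stochastic least-squares problem on $\mathbb R^{n\times n}$ satisfying (A1) and (A2), and a rank-one $W_0$, with the following property. For all learning rates $\lambda_t\in(0,1)$, under either (4) or $\theta_t=2\sqrt n\,\lambda_t$, almost surely*

$$\big\|\nabla\mathcal L(W_t)\times_{i=1}^2P_i(W_t)\big\|\ge1\qquad\text{for every }t.$$

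Consequently, (1) cannot simply be deleted from the theorem of [1], and the alternative in Theorem 3.2(i) is needed. The second choice of threshold shows that $\mathfrak s$ cannot be replaced by $\|h\|$ in Theorem 3.3.

### 4.3 Dependence on the threshold

**Proposition 4.2.** *Let $0<3\lambda\le\theta<1$. There is a problem on $\mathbb R^{2\times2}$ with $L_1=L_2=1$, $G^2=10$ and $\mathcal L(W_0)=\frac12$ such that, for $\lambda_t=\lambda$ and $\theta_t=\theta$,*

$$\mathbb E\|h(W_t)\|^2\ge\frac\lambda{2\theta}\qquad\text{for all }t\ge\theta/\lambda .$$

For these parameters, (7) bounds the long-run average by an absolute constant times $\lambda/\theta$. That order is therefore sharp.

## 5 Discussion and limitations

The truncation threshold supplies the regularity that a Riemannian analysis would otherwise have to assume. A short step either removes a small singular value or starts at a point where the curvature is $O(1/\theta)$. Between two long steps, only boundedly many removals can occur.

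Stationarity here refers to the manifold of the current rank, so a higher rank may still permit a smaller loss. The exponent in Theorem 3.3 deteriorates with $R$, and we do not claim that it is optimal. As in [1], we analyze one layer with the other parameters fixed. Our proofs do not cover momentum, or different mini-batches for the basis and core updates.

## A Geometry of one step

For a tensor $W$, define the orthogonal projectors

$$Q_i(W)Z=\mathrm{Ten}_i\big(P_i^\perp\,\mathrm{Mat}_i(Z)\,\Pi_i^\perp\big).$$

They satisfy

$$P(W)Q_i(W)=Q_i(W)P(W)=0,\qquad \|P^\perp(W)Z\|^2\le\sum_i\|Q_i(W)Z\|^2. \tag{8}$$

To see this, split $Z$ into the orthogonal blocks $Z_I=Z\times_{i\in I}P_i^\perp\times_{i\notin I}P_i$, for $I\subseteq\{1,\dots,d\}$. The row space of $\mathrm{Mat}_i(W)$ lies in the tensor product of the ranges of $P_j$, $j\ne i$. Hence $Q_i$ annihilates $Z_I$ if $i\notin I$, fixes it if $i\in I$ and $|I|\ge2$, and maps the block $I=\{i\}$ into itself. By (3),

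$$P^\perp(W)Z=\sum_iQ_iZ_{\{i\}}+\sum_{|I|\ge2}Z_I,$$

and (8) follows.

The next lemma is a global form of standard curvature estimates [10]. It allows tensors of different ranks.

**Lemma A.1.** *For all tensors $W,Y$, and all $Y'$ with $r(Y')\le r(Y)$,*

$$\|P(Y)P^\perp(W)\|_2\le d\,\|W-Y\|/\sigma(Y), \tag{9}$$

$$\|P^\perp(Y)(Y'-Y)\|\le d\,\|Y'-Y\|^2/\sigma(Y), \tag{10}$$

$$\|h(Y)\|\le\|h(W)\|+\big(L_2+dL_1/\sigma(Y)\big)\|W-Y\|. \tag{11}$$

*Proof.* The case $Y=0$ is immediate, so let $Y\ne0$. Put $\sigma=\sigma(Y)$ and $\gamma=\|W-Y\|/\sigma$. The identity

$$P_i^\perp(W)P_i(Y)=P_i^\perp(W)\,\mathrm{Mat}_i(Y-W)\,\mathrm{Mat}_i(Y)^\dagger$$

gives $\|P_i^\perp(W)P_i(Y)\|_2\le\gamma$. Likewise $\|\Pi_i(Y)\Pi_i^\perp(W)\|_2\le\gamma$. If $Z=P(Y)Z$, then (8) shows that its $i$-th unfolding equals

$$P_i(Y)\mathrm{Mat}_i(Z)+P_i^\perp(Y)\mathrm{Mat}_i(Z)\Pi_i(Y).$$

Thus $\|Q_i(W)Z\|\le\sqrt2\gamma\|Z\|$, and (8) gives $\|P^\perp(W)P(Y)\|_2\le\sqrt{2d}\,\gamma\le d\gamma$. Taking adjoints proves (9).

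Put $E=Y'-Y$. If $\|E\|\ge\sigma/2$, then (10) is trivial. Otherwise, write $\mathrm{Mat}_i(Y')$ in the singular bases of $\mathrm{Mat}_i(Y)$ as

$$\begin{pmatrix}\Sigma+E_{11}&E_{12}\\E_{21}&E_{22}\end{pmatrix},\qquad\|(\Sigma+E_{11})^{-1}\|_2\le2/\sigma,$$

where $\Sigma$ has order $r_i(Y)$. This shows that $r_i(Y')\ge r_i(Y)$ for every $i$. Since $r(Y')\le r(Y)$, all these ranks are equal, and the Schur complements vanish. Therefore

$$\|Q_i(Y)E\|=\|E_{21}(\Sigma+E_{11})^{-1}E_{12}\|\le\|E\|^2/\sigma,$$

and (8) gives (10).

Finally, (11) follows from (9) and the identity

$$h(Y)=P(Y)\big[h(W)+P^\perp(W)\nabla\mathcal L(W)+\nabla\mathcal L(Y)-\nabla\mathcal L(W)\big].\qquad\square$$

In the rest of this appendix we omit the index $t$ and write $W^+=W_{t+1}$.

**Lemma A.2 (Augmentation).** *We have $P(W)\widehat g=P(W)g$.*

*Proof.* Since $P_i\widehat P_i=P_i$, the first term of (3) is the same for $g$ and $\widehat g$. The factor gradient has the same range as $\mathrm{Mat}_i(g)\Pi_i$, so $\widehat P_i$ fixes the latter matrix. The Kronecker product of the $\widehat P_j$, $j\ne i$, fixes the range of $\Pi_i$. Hence $\mathrm{Mat}_i(\widehat g)\Pi_i=\mathrm{Mat}_i(g)\Pi_i$, and the other terms also agree. $\square$

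**Lemma A.3 (Truncation).** *Let $\omega\le e$ be the distance from $\widehat W$ to the tensors of Tucker rank at most $\rho(W)$ componentwise. Then*

$$\|D\|\le\sqrt d\,\max\{\omega,m\theta\},\qquad m\le r(W)-r(W^+)+R\,\mathbf 1\{\omega>\theta\}. \tag{12}$$

*If $\omega\le\theta$, no mode rank increases. If $m=0$, then $\sigma(W)>\theta-e$. For every tensor $Y$,*

$$\|P(Y)D\|\le2d\,\|D\|\,\frac{\|\widehat W-Y\|+2\|D\|}{\sigma(Y)}. \tag{13}$$

*Proof.* Write $r_i=r_i(W)$. There is an orthogonal decomposition

$$D=\sum_iD^{(i)},\qquad D^{(i)}=\widehat W\times_{j<i}H_j\times_iH_i^\perp,\qquad\|D^{(i)}\|\le a_i(k_i).$$

If $k_i\ge r_i$, then $a_i(k_i)\le a_i(r_i)\le\omega$. If $k_i<r_i$, the cap is inactive and $a_i(k_i)\le\theta$. This proves the first part of (12).

If $\omega\le\theta$, then $r_i(W^+)\le k_i\le r_i$ for all $i$, which gives the second part. If $\omega>\theta$, the second part follows from $r(W^+)\le R$ and $m\le r(W)$.

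If $m=0$ and $W\ne0$, then for every $i$,

$$\theta<a_i(r_i-1)\le\sigma_{r_i}(\mathrm{Mat}_iW)+e,$$

where $\sigma_{r_i}$ denotes the $r_i$-th singular value. Hence $\sigma(W)>\theta-e$.

For (13), assume $Y\ne0$, fix $i$, and identify tensors with their $i$-th unfoldings. Put $X=\widehat W$ and $\beta=\|X-Y\|+2\|D\|$. Then $D^{(i)}=H_i^\perp XM$, where the orthogonal projector $M$ represents the $H_j$, $j<i$. Applying only some of the commuting mode projectors causes an error no larger than applying all of them. Thus $\|X-H_iX\|\le\|D\|$ and $\|X-XM\|\le\|D\|$.

Because $H_iD^{(i)}=0$ and $H_i^\perp XX^\top H_i=0$, we have

$$Y^\top D^{(i)}=(Y-H_iX)^\top D^{(i)},\qquad D^{(i)}Y^\top=H_i^\perp X\,(YM-H_iX)^\top.$$

Both matrices have norm at most $\beta\|D\|$. It follows that $\|P_i(Y)D^{(i)}\|$ and $\|D^{(i)}\Pi_i(Y)\|$ are at most $\beta\|D\|/\sigma(Y)$. By (8),

$$\|P(Y)D^{(i)}\|\le\|D^{(i)}-Q_i(Y)D^{(i)}\|\le2\beta\|D\|/\sigma(Y).$$

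Summing over $i$ proves (13). $\square$

**Lemma A.4 (Comparison with a tangent step).** *If $\theta>0$, then*

$$W^+=W-\lambda P(W)g+B,\qquad\|B\|\le c\,(e^2/\theta+m\theta).$$

*Proof.* By Lemma A.2, $B=-\lambda P^\perp(W)\widehat g-D$, so $\|B\|\le e+\|D\|$. We distinguish three cases.

If $e>\theta/2$, then (12) gives $\|B\|\le3\sqrt d\,e\le6\sqrt d\,e^2/\theta$.

If $e\le\theta/2$ and $m=1$, then (12) gives $\|B\|\le2\sqrt d\,\theta$.

If $e\le\theta/2$ and $m=0$, Lemma A.3 gives $\sigma(W)\ge\theta/2$, $r(W^+)\le r(W)$ and $\|D\|\le\sqrt d\,e$. In particular, $\|W^+-W\|\le2\sqrt d\,e$. By (10) and (13),

$$\|P^\perp(W)B\|=\|P^\perp(W)(W^+-W)\|\le\frac{8d^2e^2}\theta,\qquad\|P(W)B\|=\|P(W)D\|\le\frac{12d^2e^2}\theta.\qquad\square$$

## B Proofs of the descent and convergence theorems

Put $\xi_t=P(W_t)g_t-h(W_t)$. By (A2) and Lemma A.2,

$$\mathbb E[\xi_t\mid\mathcal F_t]=0,\qquad\mathbb E[\|\xi_t\|^2\mid\mathcal F_t]\le G^2,\qquad\mathbb Ee_t^2\le G^2\lambda_t^2. \tag{14}$$

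*Proof of Theorem 3.1.* Lemma A.4 and (A1) give

$$\mathcal L(W_{t+1})\le\mathcal L\big(W_t-\lambda_tP(W_t)g_t\big)+L_1\|B_t\|.$$

By Lemma A.2, the tangent step has length at most $e_t$. The first term on the right is therefore at most $\mathcal L(W_t)-\lambda_t\langle h(W_t),g_t\rangle+L_2e_t^2/2$. This proves (5). Summing the second inequality of (12) proves (6). $\square$

*Proof of Theorem 3.2(ii).* Sum (5), take expectations, and use $\mathcal L\ge0$ and

$$\mathbb E\langle h(W_t),g_t\rangle=\mathbb E\|h(W_t)\|^2.$$

By (6) and Markov's inequality,

$$\mathbb E\sum_{t<T}m_t\le r(W_0)+R\sum_{t<T}\mathbb P(e_t>\theta)\le r(W_0)+\frac{RG^2V_T}{\theta^2}.$$

This yields (7). The probabilities vanish if $e_t\le\theta$ almost surely. $\square$

*Proof of Theorem 3.2(i).* By (14) and convergence of $L^2$-bounded martingales, the three series

$$\sum_te_t^2,\qquad\sum_t\lambda_t\xi_t,\qquad\sum_t\lambda_t\langle h(W_t),\xi_t\rangle$$

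converge almost surely. Fix such a realization with $\liminf_t\theta_t>0$.

There is a $\theta>0$ such that $\theta_t\ge\theta$ and $e_t\le\theta/2$ for all large $t$. By Lemma A.3, the mode ranks are eventually nonincreasing, and hence eventually constant. From then on $m_t=0$ and $\sigma(W_t)\ge\theta/2$. By Lemma A.4, the norms $\|B_t\|$ are summable from that time on.

For large $t$, inequality (5) becomes

$$\mathcal L(W_{t+1})\le\mathcal L(W_t)-\lambda_t\|h(W_t)\|^2+z_t,$$

where $\sum_tz_t$ converges. Since $\mathcal L\ge0$, the loss converges and

$$\sum_t\lambda_t\|h(W_t)\|^2<\infty. \tag{15}$$

We finish with a classical argument; compare [19]. Uniformly in $s\ge t$, as $t\to\infty$,

$$\|W_s-W_t\|\le L_1(\Lambda_s-\Lambda_t)+o(1).$$

Put $\kappa=L_2+2dL_1/\theta$. By (11), $\|h(W_t)\|\le\|h(W_s)\|+\kappa\|W_s-W_t\|$ for large $t$. Suppose that $\|h(W_t)\|\ge2\epsilon>0$ for arbitrarily large $t$. For each sufficiently large such $t$, we have $\|h(W_s)\|\ge\epsilon$ whenever

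$$0\le\Lambda_s-\Lambda_t\le\epsilon/(2\kappa L_1).$$

The learning rates of these indices $s$ sum to at least $\epsilon/(2\kappa L_1)$. The tails of (15) therefore do not tend to zero, a contradiction.

Under (4), $\theta_t\ge\tau\|W_{t+1}\|/\sqrt d$. This proves the last assertion. $\square$

## C Proof of convergence uniformly in the threshold

We prove Theorem 3.3 by cutting the trajectory into segments whose two endpoints lie near tensors of the same total rank. The ranks inside a segment are unrestricted. Throughout, $K$ denotes constants with the dependence stated in the theorem.

**Step 1: length of the trajectory.** Put $\ell_t=\lambda_t+e_t+\|D_t\|$ and $u_t=\sum_{s<t}\ell_s$. For $p\in\{1,2\}$, (12) and the monotonicity of the thresholds give

$$\|D_t\|^p\le d^{p/2}(e_t^p+m_t\theta_t^p),\qquad m_t\theta_t^p\le\theta_t^pr(W_t)-\theta_{t+1}^pr(W_{t+1})+Re_t^p.$$

Summing and using (14), we obtain

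$$\mathbb Eu_T\le K(1+\Lambda_T),\qquad\mathbb E\sum_{t<T}\ell_t^2\le K(1+V_T). \tag{16}$$

We will bound the quantity

$$J(a,b)=\mathcal L(W_b)-\mathcal L(W_a)+\sum_{a\le t<b}\lambda_t\,\mathfrak s(W_t)^2,$$

which is additive over consecutive intervals. For a single step, (A1) gives

$$J(b,b+1)\le K\ell_b. \tag{17}$$

**Step 2: levels.** Fix $0<\eta\le\frac12$, and put $\delta_k=\eta^{2k+2}$ and $w_k=\eta^{2k+1}$. Then

$$\delta_k=\eta w_k,\qquad w_k^2=\delta_k\delta_{k-1}\le\delta_k\qquad(k\ge0).$$

The sets $\mathcal N_k=\{Y:r(Y)\le k\}$ are closed. Define the *level* of time $t$ as the least $k\ge0$ with $\operatorname{dist}(W_t,\mathcal N_k)\le\delta_k$. It is at most $R$.

Let $t$ have level $k\ge1$, and let $Y\in\mathcal N_k$ be nearest to $W_t$. Then

$$\operatorname{dist}(Y,\mathcal N_{k-1})>\delta_{k-1}-\delta_k\ge\delta_{k-1}/2.$$

Deleting the smallest nonzero singular value of one unfolding lowers its rank and raises no other mode rank. Hence $\sigma(Y)\ge\delta_{k-1}/2$, and

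$$r(Y)=k,\qquad w_k^2/\sigma(Y)\le2\delta_k. \tag{18}$$

This also holds for $k=0$, where $Y=0$.

**Step 3: one segment.** Suppose that $a\le b$ both have level $k$ and that $u_b-u_a\le w_k$. We claim that

$$J(a,b)\le K\delta_k+L_1\Big\|\sum_{a\le t<b}\lambda_t\xi_t\Big\|. \tag{19}$$

Let $Y,Y'\in\mathcal N_k$ be nearest to $W_a,W_b$, respectively. Put $\mu=\Lambda_b-\Lambda_a\le w_k$. The tensors $W_t$ for $a\le t\le b$, and $\widehat W_t$ for $a\le t<b$, lie within $2w_k$ of $Y$. Also $\|Y'-Y\|\le3w_k$. By (10) and (18),

$$\|P^\perp(Y)(W_b-W_a)\|\le2\delta_k+9dw_k^2/\sigma(Y)\le K\delta_k. \tag{20}$$

For the tangential part, Lemma A.2 gives

$$W_{t+1}-W_t=-\lambda_t\nabla\mathcal L(W_t)-\lambda_t\xi_t-\lambda_tP^\perp(W_t)\big(\widehat g_t-\nabla\mathcal L(W_t)\big)-D_t.$$

Apply $P(Y)$. By (9) and (13), each of the last two terms then has norm at most $K\ell_tw_k/\sigma(Y)$. Replacing $\nabla\mathcal L(W_t)$ by $\nabla\mathcal L(Y)$ in the first term costs at most $2L_2w_k\lambda_t$. Summing over $t$ and using (18) and (20), we find

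$$\|W_b-W_a+\mu h(Y)\|\le K\delta_k+\Big\|\sum_{a\le t<b}\lambda_t\xi_t\Big\|. \tag{21}$$

The Lipschitz continuity of $\nabla\mathcal L$ gives

$$\mathcal L(W_b)-\mathcal L(W_a)\le\langle\nabla\mathcal L(Y),W_b-W_a\rangle+2L_2w_k^2.$$

Since $\mathfrak s$ is $1$-Lipschitz and $\mathfrak s\le\|h\|\le L_1$, we also have

$$\sum_{a\le t<b}\lambda_t\,\mathfrak s(W_t)^2\le\mu\|h(Y)\|^2+4L_1w_k^2.$$

Add these two inequalities and use (21). The terms $\mu\|h(Y)\|^2$ cancel because $\langle\nabla\mathcal L(Y),h(Y)\rangle=\|h(Y)\|^2$. This proves (19).

**Step 4: the noise.** For $0\le k\le R$ and $j\ge0$, define the integer intervals

$$I_{k,j}=\{t\in\{0,\dots,T\}:jw_k\le u_t<(j+1)w_k\},$$

and put

$$\Xi_{k,j}=\max_{n\le T}\Big\|\sum_{t<n}\mathbf 1\{t\in I_{k,j}\}\lambda_t\xi_t\Big\|.$$

The sums are martingales because $u_t$ is $\mathcal F_t$-measurable. For fixed $k$, the intervals partition $\{0,\dots,T\}$. Doob's inequality and (14) therefore give

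$$\sum_j\mathbb E\,\Xi_{k,j}^2\le4G^2V_T. \tag{22}$$

If $a,b\in I_{k,j}$, the norm in (19) is at most $2\Xi_{k,j}$. This bound holds pathwise, so $a$ and $b$ need not be stopping times.

**Step 5: covering the trajectory.** Start at $a=0$. Let $k$ be the level of $a$, let $I_{k,j}$ be the interval containing $a$, and let $b$ be the last time of level $k$ in that interval. Apply (19) to $[a,b]$. If $b<T$, apply (17) to $[b,b+1]$ and restart at $a=b+1$. Stop on reaching $T$.

By the choice of $b$, each pair $(k,j)$ is used at most once. For each $k$, at most $1+u_T/w_k$ intervals $I_{k,j}$ are nonempty. The pair $(k,j)$ contributes at most $K(\delta_k+\Xi_{k,j}+\ell_b)$, with $\ell_b$ omitted if $b=T$. Using $x\le\delta_k+x^2/\delta_R$ for $x\ge0$, we obtain

$$J(0,T)\le K\sum_{k=0}^R(\delta_k+\eta u_T)+\frac K{\delta_R}\Big(\sum_{k,j}\Xi_{k,j}^2+\sum_{t<T}\ell_t^2\Big).$$

Take expectations and use (16), (22) and $\mathcal L\ge0$. This gives

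$$\sum_{t<T}\lambda_t\,\mathbb E\,\mathfrak s(W_t)^2\le K\big(\eta\Lambda_T+\eta^{-2R-2}(1+V_T)\big).$$

Choose $\eta=((1+V_T)/\Lambda_T)^{1/(2R+3)}$ if this number is at most $\frac12$. Otherwise the theorem follows from $\mathfrak s\le L_1$. $\square$

## D Proof of the approximation theorem

Put $\bar\omega=\lambda(2\varepsilon+L_1L_2\lambda)$. We first show that the distance $\omega_t$ of Lemma A.3 is at most $\bar\omega$. Estimates of this kind appear in [8]. The proof below allows nearest points of lower rank.

Fix $t<T$, and write $W=W_t$ and $g=\nabla\mathcal L(W)$. The tensor $\widehat g$ is an orthogonal projection of $g$, and $P(W)(g-\widehat g)=0$. Hence

$$\|g-\widehat g\|^2=\langle P^\perp(W)g,\,g-\widehat g\rangle,\qquad\text{so}\qquad\|g-\widehat g\|\le\varepsilon. \tag{23}$$

Let $\mathcal M$ be the closed set of tensors of Tucker rank at most $\rho(W)$. The function $f(x)=\operatorname{dist}(W-xg,\mathcal M)$ is Lipschitz, and $f(0)=0$. Let $x\in(0,\lambda)$ be a point of differentiability. If $f(x)=0$, then $f'(x)=0$. Otherwise let $Y$ be a nearest point, and put $N=(W-xg-Y)/f(x)$. Comparing $f$ with the distance to the fixed point $Y$ gives $f'(x)=-\langle N,g\rangle$. Also $\|Y-W\|\le2L_1x$.

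There are tensors $Y_n\to Y$ with $\rho(Y_n)=\rho(W)$. Indeed, represent $Y$ with a core of size $\rho(W)$ and add a small multiple of the core of $W$. All but finitely many multiples give a core of full Tucker rank.

Write $h(Y_n)=\sum_{i=0}^dZ_{n,i}$ as in (3). Each term has norm at most $L_1$, and each line $Y_n+\mathbb RZ_{n,i}$ lies in $\mathcal M$, since it changes only the core or only one factor. Pass to a subsequence with $Z_{n,i}\to Z_i$. Then

$$Y+\mathbb RZ_i\subseteq\mathcal M,\qquad\Big\|\nabla\mathcal L(Y)-\sum_iZ_i\Big\|\le\varepsilon.$$

Since $Y$ is a nearest point, $N$ is orthogonal to every $Z_i$. Thus $f'(x)\le\varepsilon+2L_1L_2x$. Integrating and using (23) gives $\omega_t\le f(\lambda)+\lambda\varepsilon\le\bar\omega$.

If $\bar\omega\le\theta$, then (12) gives $\sum_{t<T}m_t\le r(W_0)$. If $\bar\omega>\theta$, it gives $\|D_t\|\le\sqrt d\,\bar\omega\,\Theta/\theta$ at every step. In both cases,

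$$\sum_{t<T}\|D_t\|\le\sqrt d\,\Big(T\bar\omega\,\frac\Theta\theta+r(W_0)\Theta\Big). \tag{24}$$

After time $\lambda$, the exact flow started at $W_t$ differs from $W_{t+1}$ by at most

$$\tfrac12L_1L_2\lambda^2+\lambda\varepsilon+\|D_t\|\le\bar\omega+\|D_t\|.$$

Up to time $s$, the exact flow amplifies each of these errors by at most $e^{L_2s}$. Summing them and using (24) proves Theorem 3.4. $\square$

## E Proofs for the examples

*Proof of Proposition 4.1.* At each step draw an independent vector $x$ uniformly from the unit sphere of $\mathbb R^n$. Put $A_x=nxx^\top-2I$, so that $\mathbb EA_x=-I$ and $\|A_x\|=n$. Use the sample loss $\phi(\|W-A_x\|)$, where $\phi(y)=y^2/2$ for $y\le2n$ and $\phi(y)=2ny-2n^2$ otherwise. Then (A1) and (A2) hold with $L_1=G=2n$ and $L_2=1$.

Start from a rank-one orthogonal projector. We show by induction that, almost surely, $W_t$ is nonzero, symmetric positive semidefinite, and satisfies $\|W_t\|\le n$.

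At such a matrix $W$ we have $g=W+2I-nxx^\top$, and $Wx\ne0$ almost surely. Both augmented spaces contain $\operatorname{range}W$ and its image under $g$. They therefore contain $\mathcal U=\operatorname{range}W+\mathbb Rx$. Consequently,

$$\widehat W=\widehat P_1\big((1-\lambda)W+\lambda A_x\big)\widehat P_2=(1-\lambda)W+\lambda nxx^\top-2\lambda\widehat P_1\widehat P_2.$$

In particular, $\lambda(n-2)\le x^\top\widehat Wx\le\|\widehat W\|\le n$. By the choice of $n$, both threshold rules satisfy

$$2\sqrt n\,\lambda\le\theta_t<\|\widehat W\|.$$

The matrix $\widehat W$ is block diagonal with respect to $\mathcal U\oplus\mathcal U^\perp$. Its first block is symmetric, with eigenvalues at least $-2\lambda$. Its second block has operator norm at most $2\lambda$. Hence every singular value exceeding $2\lambda$ is a positive eigenvalue of the first block, and its left and right singular vectors coincide.

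The singular values not exceeding $2\lambda$ have Euclidean norm at most $2\sqrt n\,\lambda$, so the truncation discards all of them. It retains at least one singular value because $\theta_t<\|\widehat W\|$. This completes the induction.

Finally, $\nabla\mathcal L(W_t)=W_t+I$. The projected gradient in the proposition equals $W_t+P_1(W_t)$, whose norm is at least one. $\square$

*Proof of Proposition 4.2.* Let $\mathcal L(W)=f(W_{22})$, where $f(x)=x+\frac12$ for $x\ge0$ and $f(x)=\frac12\max\{x+1,0\}^2$ for $x<0$. Put $q=\lambda/\theta\le\frac13$. Let $b_t$ be independent Bernoulli variables with mean $q^2$, and set

$$g_t=\nabla\mathcal L(W_t)+\operatorname{diag}(0,\,3q-3b_t/q),\qquad W_0=\operatorname{diag}(1,0).$$

The noise has mean zero and variance at most $9$, so the stated constants are valid.

The augmented bases span $\mathbb R^2$. If $W_t=\operatorname{diag}(1,x_t)$ with $x_t\ge0$, then $\widehat W_t=\operatorname{diag}(1,\widehat x_t)$, where

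$$\widehat x_t=x_t-\lambda(1+3q)+3\theta b_t\ge x_t-2\lambda+3\theta b_t\ge-\theta.$$

Thus $W_{t+1}$ has the same form, with $x_{t+1}=\widehat x_t\,\mathbf 1\{\widehat x_t>\theta\}$. Moreover, $\|h(W_t)\|^2=\mathbf 1\{x_t>0\}$.

If $b_s=1$, then $x_{s+j}\ge3\theta-2\lambda j>\theta$ for all integers $1\le j<1/q$. There are at least $1/q-1\ge2/(3q)$ such integers. For $t\ge1/q$, it follows that

$$\mathbb P(x_t>0)\ge1-(1-q^2)^{2/(3q)}\ge1-e^{-2q/3}\ge\frac q2.\qquad\square$$
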